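\documentclass[technote,9pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Large Twenty Questions Games That End With Yes Need Fewer Trees but More Stored Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a game of Twenty Questions must end with ``Yes,'' one tree is optimal for every distribution on four objects. We ask what a questioner must prepare in order to play optimally against every distribution on $n$ objects. Identifying trees that have the same leaf depths, we find exactly which trees are needed, and prove that their number is asymptotic to the number of partitions of $n$. We also prove that the smallest sufficient stock of questions has size $2^{n/2+O(\log n)}$. Without the final ``Yes,'' the number of trees is exponential and $1.25^{n+o(n)}$ questions suffice.
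\end{abstract}

\begin{IEEEkeywords}
Twenty questions game, one-ended prefix codes, Huffman coding, integer partitions, optimal sets of questions
\end{IEEEkeywords}

\section{Introduction}

In Twenty Questions, one player draws an object from a known distribution, and the other tries to find it with as few yes-or-no questions as possible on average. Gill and Wu \cite{gillwu} pointed out that a real game is not over until the object has been named and the answer is ``Yes.'' A strategy is therefore a binary prefix code whose codewords all end in 1. We call such a code a {\it yes-tree}, and we call the sorted list of its codeword lengths, or leaf depths, its {\it profile}. All probabilities in this paper are positive.

These codes were introduced by Berger and Yeung \cite{berger}. They, and later Capocelli, De Santis and Persiano \cite{capocelli}, gave exponential-time algorithms for finding an optimal one. Chan and Golin \cite{chan} reduced the time to $O(n^3)$, and Golin, Xu and Yu \cite{golin}, whose account of this history we follow, reduced it to $O(n^2)$.

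These algorithms treat one distribution at a time. However, Gill and Wu offer a bar bet of a different kind: with four objects, guessing them one by one in order of probability is optimal {\it whatever the distribution}. What, then, must a questioner bring to the bar to be ready for every distribution on $n$ objects? There are two things to pack. Let $N(n)$ be the length of the shortest list of profiles that always contains an optimal one. Let $q(n)$ be the size of the smallest stock of questions ``Is it in $S$?'' from which an optimal yes-tree can always be assembled.

Both quantities are understood for Huffman codes. There, each profile satisfying Kraft's equality is the only optimal one for its own dyadic distribution, and the number of these profiles grows like $(1.794\ldots)^n$; see \cite{elsholtz} for this result and its history. Dagan, Filmus, Gabizon and Moran \cite{dagan} showed that $1.25^{n+o(n)}$ questions suffice to match Huffman coding, and that $1.25^{n-o(n)}$ are needed for infinitely many $n$. Filmus and Mehalel \cite{filmus} gave a formula for the exponent for all $n$. To our knowledge, neither $N(n)$ nor $q(n)$ has been determined before.

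In this paper, we first try the bet with five objects. We then characterize the profiles that are needed for each $n\geq2$, and prove that
\[
N(n)\sim P(n)\sim \frac{e^{\pi\sqrt{2n/3}}}{4\sqrt3\,n},
\]
where $P(n)$ is the number of partitions of $n$. Finally, we use the characterization to prove that
\[
q(n)=2^{n/2+O(\log n)}.
\]

\section{Bar Bet: Raising the Stakes to Five Objects}

With four objects of probabilities $p_1\geq\cdots\geq p_4$, the unary profile $(1,2,3,4)$ beats the balanced profile $(2,2,3,3)$ by $p_1-p_4$ \cite{gillwu}. Now add a fifth object, no more probable than the others. The unary and balanced trees use, on average,
\begin{align*}
L_1&=p_1+2p_2+3p_3+4p_4+5p_5,\\
L_2&=2p_1+2p_2+3p_3+3p_4+4p_5
\end{align*}
questions, so that
\[
L_2-L_1=p_1-(p_4+p_5).
\]
This can have either sign, and the bet is off. By Theorem~\ref{thm:list} below, no third tree is needed. One should guess the objects one by one if the favourite is at least as likely as the two long shots together, and use the balanced tree otherwise.

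The four-object bet remains useful in a large game, because it applies at every node with four objects beneath it. One might expect larger games to bring further bets, each ruling out more trees. We will see that they do not: the trees that survive this one exchange, together with its obvious versions for fewer objects, are all needed. Table~\ref{tab:counts} shows how few they are.

\begin{table}[ht]
\caption{Number of Profiles Needed for $n$ Objects}
\label{tab:counts}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|rrrrrrrrrr}
$n$ & 4&5&6&7&8&9&10&12&16&20\\ \hline
Ending with yes &1&2&3&4&5&7&9&17&50&136\\
Huffman \cite{elsholtz} &2&3&5&9&16&28&50&159&1639&16952
\end{tabular}
\end{table}

\section{The Trees a Questioner Needs}

In this section, we find the shortest list of profiles. It is convenient to use positive weights $w_i$ that need not sum to one. A yes-tree with depths $\ell_i$ then has cost $\sum_i w_i\ell_i$.

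If there are $a_d$ leaves at depth $d$, define the {\it widths} by
\begin{equation}
\label{eq:width}
m_0=1,\qquad m_d=2m_{d-1}-a_d\quad(d\geq1).
\end{equation}
We begin with two lemmas. The first is the usual level-by-level description of a code (compare \cite{chan,golin}), and we claim no novelty for it. The second sets up a Lagrange multiplier argument.

\begin{lemma}[Width Lemma]
\label{lem:width}
Let $a_1,a_2,\ldots$ be nonnegative integers with a finite positive sum. There is a yes-tree with $a_d$ leaves at each depth $d$ if and only if $m_0\leq m_1\leq m_2\leq\cdots$.
\end{lemma}
\begin{IEEEproof}
Call a binary word {\it free} if it neither is nor extends a codeword. Each child of a free word is free or is a codeword, and the parent of every codeword is free. So $m_d$ counts the free words of length $d$. A codeword of length $d$ has the form $u1$ with $u$ free. Hence $a_d\leq m_{d-1}$, which is the same as $m_d\geq m_{d-1}$. Conversely, if these inequalities hold, then for $d=1,2,\ldots$ in turn we may append a 1 to any $a_d$ free words of length $d-1$.
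\end{IEEEproof}

\begin{lemma}[Price Lemma]
\label{lem:price}
Let $\lambda_1,\lambda_2,\ldots$ be real numbers, all but finitely many zero, and let $\delta_d=\lambda_d-\sum_{j>d}\lambda_j$. The cost of any yes-tree equals
\begin{equation}
\label{eq:price}
\sum_i\bigl(w_i\ell_i+\lambda_{\ell_i}\bigr)
+\sum_{d\geq1}\delta_d(m_d-m_{d-1})-\sum_{d\geq1}\lambda_d .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $V_d=\sum_{j>d}\lambda_j$ and $b_d=m_d-m_{d-1}$. Since $m_{d-1}=a_d+b_d$ and $m_d=a_d+2b_d$,
\[
V_{d-1}m_{d-1}-V_dm_d=\lambda_da_d+\delta_db_d .
\]
Summing over $d\geq1$ gives $V_0=\sum_i\lambda_{\ell_i}+\sum_d\delta_db_d$.
\end{IEEEproof}

A {\it skeleton} is a sequence of integers $\sigma=(m_0,\ldots,m_s)$ such that
\[
m_0=1,\qquad m_{d-1}\leq m_d\leq2m_{d-1}\quad(1\leq d\leq s),
\]
and either $s=0$ or $m_{s-1}<m_s$. We write $M=m_s$, and define the {\it size} of $\sigma$ to be
\[
|\sigma|=m_0+\cdots+m_{s-1}+2M .
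\]
A skeleton describes an infinite tree with $2m_{d-1}-m_d$ leaves at each depth $1\leq d\leq s$, and $M$ leaves at each depth $d>s$. After $s$ questions, the questioner simply guesses one object after another.

For $n\geq|\sigma|$, let $T_n(\sigma)$ be the profile of the $n$ shallowest leaves. By Lemma~\ref{lem:width}, it is the profile of a yes-tree. Summing (\ref{eq:width}) shows that the infinite tree has $|\sigma|+1-3M$ leaves of depth at most $s$. So the number of leaves of $T_n(\sigma)$ deeper than $s$ is
\begin{equation}
\label{eq:R}
R=n-|\sigma|+3M-1 .
\end{equation}
For example, $(1)$ has size 2 and gives the unary tree, while $(1,2)$ has size 5 and gives the profile $(2,2,3,3,4,\ldots)$.

\begin{theorem}
\label{thm:list}
Let $n\geq2$, and list the profiles $T_n(\sigma)$ for all skeletons with $|\sigma|\leq n$. Every distribution on $n$ objects has an optimal yes-tree whose profile is on the list. The listed profiles are distinct, and each is the only optimal profile for some distribution. Hence $N(n)$ is the number of skeletons of size at most $n$.
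\end{theorem}
\begin{IEEEproof}
We first show that the list suffices. Suppose the weights are distinct, and take an optimal yes-tree, of greatest depth $D$. Let $s$ be the largest $d$ with $1\leq d<D$ and $m_d>m_{d-1}$, or let $s=0$ if there is none. Then $\sigma=(m_0,\ldots,m_s)$ is a skeleton. Moreover, $a_d=M$ for $s<d<D$, and $1\leq a_D\leq M$. Thus the profile consists of the $n$ shallowest leaves described by $\sigma$, and the number $R\geq1$ of objects deeper than $s$ satisfies (\ref{eq:R}). We must show that $|\sigma|\leq n$. This is clear if $s=0$, so let $s\geq1$ and suppose instead that $R\leq3M-2$.

Then no object is deeper than $s+3$, and at most $M-2$ objects have depth $s+3$. Since $m_s>m_{s-1}$, there is a word $u$ of length $s-1$ with both $u0$ and $u1$ free. For $j=1,2,3$, give the objects of depth $s+j$ new codewords $v0^{j-1}1$, using distinct free words $v$ of length $s$. Use $v=u0$ when $j=1$, and avoid both $u0$ and $u1$ when $j=3$. This is again a yes-tree, and no depth has changed.

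There are now $k$ objects beneath $u$, where $1\leq k\leq4$, and their depths relative to $u$ are the first $k$ entries of $(2,2,3,3)$. Replace this subtree by the unary one, keeping the objects in order. If $k\leq3$, the cost falls by the weight of the first object. If $k=4$, it falls by the weight of the first minus that of the fourth. This is positive, since the weights are distinct and an optimal tree never places a lighter object above a heavier one. Either way, optimality is contradicted.

Thus the best cost on the list is at most the cost of any fixed yes-tree whenever the weights are distinct. By continuity, the same holds for all weights. Also, the rule defining $s$ above recovers $\sigma$ from $T_n(\sigma)$, so the listed profiles are distinct.

We next show that each $T_n(\sigma)$ is needed. We will choose prices with all $\delta_d\geq0$, so that every term of the second sum in (\ref{eq:price}) is nonnegative by Lemma~\ref{lem:width}. We will then choose weights for which $T_n(\sigma)$ minimizes every term of the first two sums at once. Any optimal tree must then do the same. Writing $\theta_d=\lambda_d-\lambda_{d+1}$, note that $wd+\lambda_d$ changes by $w-\theta_d$ when $d$ increases by one. By (\ref{eq:R}), there are two cases.

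{\it Case 1: $R\geq3M$.} Let $E=s+\lfloor R/M\rfloor\geq s+3$. The profile has widths $m_s=\cdots=m_E=M$, and no leaf deeper than $E+1$. Set $\lambda_d=0$ for $d>E$, and
\[
(\lambda_E,\lambda_{E-1},\lambda_{E-2},\ldots)=(1,3,6,10,20,40,\ldots),
\]
doubling from 10 onward. Then
\[
(\delta_E,\delta_{E-1},\delta_{E-2})=(1,2,2),
\]
and every other $\delta_d$ is zero. So the second sum in (\ref{eq:price}) vanishes for $T_n(\sigma)$. Further, $\theta_d=0$ for $d>E$, and
\[
(\theta_E,\theta_{E-1},\theta_{E-2},\ldots)=(1,2,3,4,10,20,\ldots).
\]
Give each object of depth $d$ the weight $w=\theta_d+\frac12$. Then $w<\theta_j$ for $j<d$ and $w>\theta_j$ for $j\geq d$, so $d$ is the only depth minimizing that object's term. Hence {\it every optimal tree gives every object exactly its depth in $T_n(\sigma)$}.

{\it Case 2: $R=3M-1$.} The depths $s+1,s+2,s+3$ hold $M,M,M-1$ objects, which we call light. Set $\lambda_d=0$ for $d>s+2$, and
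\[
(\lambda_{s+2},\lambda_{s+1},\lambda_s,\ldots)=(1,2,3,6,12,\ldots),
\]
doubling from 3 onward. Then $\delta_{s+1}=\delta_{s+2}=1$ and every other $\delta_d$ is zero, so the second sum again vanishes for $T_n(\sigma)$. Now $\theta_d=0$ for $d>s+2$, and
\[
(\theta_{s+2},\theta_{s+1},\theta_s,\ldots)=(1,1,1,3,6,\ldots).
\]
Give each object of depth $d\leq s$ the weight $\theta_d+\frac12$; its term is minimized only at depth $d$. Give each light object weight 1; its term is minimized exactly at the depths from $s$ to $s+3$. So $T_n(\sigma)$ minimizes every term.

In any optimal tree, therefore, the other objects keep their depths, the light objects have depths from $s$ to $s+3$, and the widths at depths $s,s+1,s+2$ are equal. If $j$ light objects have depth $s$, this common width is $M-j$. Counting the light objects by Lemma~\ref{lem:width},
\[
3M-1\leq j+3(M-j).
\]
Hence $j=0$. The depths $s+1$ and $s+2$ then hold $M$ objects each, and the profile is $T_n(\sigma)$.
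\end{IEEEproof}

\section{Counting the Trees With Partitions}

Since widths never decrease, a skeleton is essentially a partition. In this section, we show that almost every partition occurs. We need two classical facts.

\begin{lemma}[Hardy--Ramanujan and Erd\H{o}s--Lehner]
\label{lem:partitions}
As $\nu\to\infty$,
\[
P(\nu)\sim e^{\pi\sqrt{2\nu/3}}/(4\sqrt3\,\nu).
\]
For each fixed $\epsilon>0$, all but $o(P(\nu))$ partitions of $\nu$ have largest part at most $(1+\epsilon)\frac{\sqrt{6\nu}}{2\pi}\ln\nu$.
\end{lemma}
\begin{IEEEproof}
See \cite{hardy} and \cite{erdos}, respectively.
\end{IEEEproof}

\begin{theorem}
\label{thm:count}
$N(n)\leq P(n-3)$ for $n\geq4$, and $N(n)\sim P(n)$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $\nu=n-3$. Send the skeleton $(1)$ to the one-part partition of $\nu$, and send any other skeleton of size at most $n$ to
\[
(M-1+n-|\sigma|,\ M-1,\ m_{s-1},\ \ldots,\ m_1),
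\]
which is a partition of $\nu$ into $s+1$ parts. In the other direction, a partition $\mu_1\geq\cdots\geq\mu_k$ of $\nu$ with $k\geq2$ gives the sequence
\begin{equation}
\label{eq:inverse}
(1,\ \mu_k,\ \ldots,\ \mu_3,\ \mu_2+1).
\end{equation}
This sequence is nondecreasing, its last step is strict, and its size is $n-(\mu_1-\mu_2)\leq n$. Call $\mu$ {\it bad} if some term $j$ of (\ref{eq:inverse}) is immediately followed by a term greater than $2j$. The two maps are mutually inverse, so by Theorem~\ref{thm:list}, $N(n)$ counts the partitions of $\nu$ that are not bad. This proves the inequality. Since $P(n-3)\sim P(n)$, it remains to show that only $o(P(\nu))$ partitions are bad.

If $\mu$ is bad at the value $j$, then $\mu_1\geq\mu_2\geq2j$, and none of $\mu_3,\ldots,\mu_k$ lies in $[j+1,2j]$. Put
\[
t=\frac{\pi}{\sqrt{6\nu}},\qquad J=\frac{2}{3t}\ln\frac1t .
\]
We consider three ranges of $j$.

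First, suppose $j\leq5$. Only polynomially many partitions have $\mu_2\leq6$. If $\mu_2>6$, then $j+1$ is not a part. The number of partitions without that part is $P(\nu)-P(\nu-j-1)$, which is $o(P(\nu))$ by Lemma~\ref{lem:partitions}.

Second, suppose $j>J$. Then $\mu_1>2J\sim\frac43\cdot\frac{\sqrt{6\nu}}{2\pi}\ln\nu$. By Lemma~\ref{lem:partitions}, there are $o(P(\nu))$ such partitions in all.

Third, suppose $6\leq j\leq J$. Then no part lies in $[j+1,2j-1]$. Let
\[
\rho_j=\prod_{i=j+1}^{2j-1}(1-e^{-ti}).
\]
Evaluating the generating function of such partitions at $e^{-t}$ bounds their number by $\rho_j\,e^{t\nu}\prod_{i\geq1}(1-e^{-ti})^{-1}$. Since
\[
-\sum_{i\geq1}\ln(1-e^{-ti})=\sum_{k\geq1}\frac1{k(e^{tk}-1)}\leq\frac{\pi^2}{6t},
\]
this bound is at most $\rho_je^{\pi\sqrt{2\nu/3}}=O(\rho_jt^{-2}P(\nu))$. So it is enough to prove that $\sum_{6\leq j\leq J}\rho_j=o(t^2)$.

For $j\leq t^{-1/2}$ we have $\rho_j\leq(2\sqrt t)^{j-1}$, and these terms sum to $O(t^{5/2})$. For larger $j$, keep only the first $h=\min(j-1,\lfloor1/t\rfloor)$ factors, which gives
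\[
\rho_j\leq\exp(-he^{-tj-1}).
\]
If $j\leq1/t$, then $h\geq t^{-1/2}-1$ and $e^{-tj}\geq e^{-1}$. If $1/t<j\leq J$, then $h=\lfloor1/t\rfloor$ and $e^{-tj}\geq t^{2/3}$. In both cases $\rho_j\leq\exp(-\Omega(t^{-1/3}))$, uniformly in $j$. There are at most $J$ such terms, so their sum is also $o(t^2)$.
\end{IEEEproof}

\section{Bounds on the Stock of Questions}

A yes-tree can be {\it played from} a stock $\mathcal Q$ of sets if, at each internal node, some $S\in\mathcal Q$ contains all the objects beneath the 1-branch and none beneath the 0-branch. In this section, we determine $q(n)$ up to a polynomial factor.

We borrow the outline of \cite{dagan}: average over permutations for the lower bound, and choose questions at random for the upper bound. That paper begins by reducing to dyadic distributions, and Theorem~\ref{thm:list} takes the place of this reduction. We also need to know how many good opening questions there are.

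Suppose some objects have been assigned depths, all at least 2. We say that $S$ {\it splits} the assignment if the objects inside $S$ and those outside $S$ form two nonempty groups, and each group has a yes-tree whose depths are the assigned ones minus one.

\begin{lemma}[Splitting Lemma]
\label{lem:split}
There is an absolute constant $c>0$ with the following property. Assign to $r$ objects the depths of a profile $T_r(\sigma)$ that has $|\sigma|\leq r$ and no leaf at depth 1. Then a uniformly random set splits the assignment with probability at least $c\,2^{-r/2}$.
\end{lemma}
\begin{IEEEproof}
We divide the leaves between two sides, one level at a time. Each side has its own widths, obeying the recurrence in (\ref{eq:width}), and the two widths at depth $d$ sum to $m_d$. At depth 1 both are 1. We maintain the invariant that neither is more than twice the other.

Let $y\geq z$ be the two widths at depth $d-1$, so that $y\leq2z$, and let $a=a_d\leq y+z$. Give
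\[
i=i_d=\min(y,\lceil2a/3\rceil)
\]
leaves to the side of width $y$, and $a-i$ to the other. Then $a-i\leq z$. Indeed, this is clear if $i=y$, and otherwise $a-i=\lfloor a/3\rfloor\leq(y+z)/3\leq z$. Thus the new widths satisfy
\[
y'=2y-i\geq y,\qquad z'=2z-(a-i)\geq z .
\]
We have $z'\leq2z\leq2y'$. If $i=y$, then $y'=y\leq2z'$. Otherwise $i\geq2(a-i)$, and so $y'\leq4z-2(a-i)=2z'$. The invariant is preserved.

By Lemma~\ref{lem:width}, each side can be realized as a yes-tree. If $m_d=m_{d-1}$, then $a=y+z$, which forces $(i,a-i)=(y,z)$. This happens at $d=s+1$, so neither side is empty. Hence every set containing exactly $i_d$ or $a_d-i_d$ objects of each depth $d$, as prescribed for one fixed side, splits the assignment. A random set does so with probability
\[
2^{-r/2}\prod_{d=2}^{D}g_d,\qquad g_d=\binom{a_d}{i_d}2^{-a_d/2},
\]
where $D$ is the greatest depth. It remains to bound the product from below.

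Since $a/2\leq i\leq\lceil2a/3\rceil$, we have $g_d\geq G(a_d)$, where
\[
G(a)=\binom a{\lfloor a/3\rfloor}2^{-a/2}.
\]
From $\binom{a+3}{k+1}\geq3\binom ak$ we get $G(a+3)\geq(3/\sqrt8)\,G(a)$. So $G$ grows exponentially, and $G(a)\geq c'a$ for some absolute $c'>0$. Also $G(0)=G(4)=1$ and $G(8)>1$. Thus $G(a)\geq1$ unless $a\in\{1,2,5\}$, and for these three values $G(a)\geq\frac12$.

Call level $d$ {\it lossy} if $g_d<1$. A level with $m_d=m_{d-1}$ is not lossy. For there $a=y+z\geq2$, and the invariant forces the division $(1,1)$ if $a=2$ and $(3,2)$ if $a=5$, both of which give $g_d\geq1$. At a lossy level, therefore,
\[
m_d\geq m_{d-1}+1\quad\text{and}\quad m_d-5\geq2(m_{d-1}-5).
\]
The widths start from $m_1=2$ and never decrease, so after $4+j$ lossy levels the width is at least $5+2^j$. As $m_D\leq2M$, there are at most $5+\log_2M$ lossy levels. Together they contribute a factor of at least $1/(32M)$. Level $s+1$ is not lossy, and it contributes at least $G(M)\geq c'M$. The product is therefore at least $c'/32$.
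\end{IEEEproof}

\begin{theorem}
\label{thm:questions}
There is an absolute constant $C$ such that, for all $n\geq6$,
\[
\binom n{\lfloor n/2\rfloor}2^{-\lfloor n/2\rfloor}\ \leq\ q(n)\ \leq\ C\,2^{n/2}\,n\ln n .
\]
In particular, $q(n)=2^{n/2+O(\log n)}$.
\end{theorem}
\begin{IEEEproof}
We start with the lower bound. Let $k=\lfloor n/2\rfloor$ and $\sigma=(1,2)$. Here $R=n\geq3M$, so Case 1 of Theorem~\ref{thm:list} applies. It gives a distribution for which every optimal tree has no leaf at depth 1, and has a specified pair of objects at each of the depths $2,\ldots,k+1$.

By induction on $d$, the free words of length $1\leq d\leq k$ in such a tree are $0^d$ and $10^{d-1}$, and the pair at depth $d+1$ has the codewords $0^d1$ and $10^{d-1}1$. So the opening question must separate all $k$ pairs.

Now permute the objects uniformly at random. A fixed set $S$ separates all the pairs with probability $2^k/\binom nk$ if $|S|\in\{k,n-k\}$, and with probability zero otherwise. A sufficient stock contains a separating set for every permutation. It therefore has at least $\binom nk2^{-k}$ members.

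For the upper bound, consider all the assignments of Lemma~\ref{lem:split}, on all subsets of the $n$ objects. No depth in $T_r(\sigma)$ exceeds $r$, because (\ref{eq:R}) and $R\geq M$ give
\[
r\geq s+R-M+1\geq s+\lceil R/M\rceil .
\]
So there are at most $(n+1)^n$ such assignments. Draw
\[
K=\bigl\lceil c^{-1}2^{n/2}\,n\ln(n+1)\bigr\rceil
\]
independent uniformly random sets. By Lemma~\ref{lem:split}, the probability that some assignment is split by none of them is at most
\[
(n+1)^n\bigl(1-c\,2^{-n/2}\bigr)^K<1 .
\]
Fix a draw that splits every assignment, and let $\mathcal Q$ consist of these $K$ sets and the $n$ singletons.

We prove by induction on $r$ that any $r$ of the objects, with any positive weights, have an optimal yes-tree that can be played from $\mathcal Q$. If $r=1$, name the object. Otherwise, Theorem~\ref{thm:list} provides an optimal assignment of depths with a profile $T_r(\sigma)$. If some object has depth 1, open by naming it. If not, open with a set in $\mathcal Q$ that splits the assignment.

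In either case, each group of objects left in play has fewer than $r$ members, and has a yes-tree with the assigned depths minus one. By the induction hypothesis, it has a yes-tree of no greater cost that can be played from $\mathcal Q$. Attaching these trees to the opening question gives an optimal yes-tree. Thus $q(n)\leq K+n$.
\end{IEEEproof}

Every game in this construction ends with a singleton question. So Theorem~\ref{thm:questions} holds whether or not the last question is required to name the object literally.

\section{Conclusion}

We have extended the four-object bar bet to any number of objects. The final ``Yes'' prevents a tree from ever narrowing, and this has two opposite effects. The necessary profiles become partitions, so their number drops from exponential to $e^{\Theta(\sqrt n)}$. But a single opening question may have to separate $\lfloor n/2\rfloor$ given pairs, so the stock of questions grows from at most $1.25^{n+o(n)}$ to $(\sqrt2)^{\,n+o(n)}$.

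Our two bounds on $q(n)$ still differ by a factor of order $n^{3/2}\log n$, and our stock is chosen at random rather than written down. The trees, at least, travel well: for twenty objects, 136 will do.

\end{document}
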